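\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Aut}{\operatorname{Aut}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}[thm]{Question}
\numberwithin{equation}{section}

\title{The Complexity Exponent of Graph Matching\\ at Constant Degree below Otter's Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partial matching recovery for correlated Erd\H{o}s--R\'enyi graphs with a fixed average degree $\lambda$ and a fixed correlation $1/\lambda<\rho<\sqrt\alpha$, where $\alpha$ is Otter's constant. In this region recovery is statistically possible and is believed to be computationally hard. We define an exponent $\gamma(\lambda,\rho)\in(0,1)$ through a fractional moment of the likelihood ratio of two correlated Galton--Watson trees, and prove two results for every $\epsilon>0$: (1) a positive fraction of the matching can be recovered in time $\exp(n^{\gamma+\epsilon})$; (2) the low-degree advantage, measured in $L^r$ with $r=\frac{2-\gamma}{1-\gamma}$, is bounded up to degree $n^{\gamma-\epsilon}$, even when one matched pair is revealed. Under the low-degree conjecture in the form used in \cite{Li25}, the exponent in (1) is therefore optimal throughout the region.

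The proof of (2) also gives an unconditional form of algorithmic contiguity. Two computationally unbounded parties, each holding one graph, cannot strongly detect the correlation or match a given vertex by exchanging $n^{\gamma-\epsilon}$ bits.
\end{abstract}

\tableofcontents

\section{Introduction}

In the graph matching problem one observes two noisy copies of a network, with the vertex names of one copy scrambled, and tries to find the correspondence between them. Its average-case theory is built on the following model.

\begin{defn}[Correlated Erd\H{o}s--R\'enyi graph model]
Let $q=\lambda/n$ and let $\pi_*$ be a uniform permutation of $[n]$. Given $\pi_*$, the pairs $(A_{i,j},B_{\pi_*(i),\pi_*(j)})$, $i<j$, are independent, and each consists of two Bernoulli$(q)$ variables with correlation $\rho$. We write $\Pb_*$ for the law of $(\pi_*,A,B)$, $\Pb$ for the law of $(A,B)$, and $\Pb_{u,v}$ for the law of $(A,B)$ given $\pi_*(u)=v$. We write $\Qb$ for the law of two independent $\mathcal G(n,q)$ graphs.
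\end{defn}

The \emph{detection} problem is to test $\Pb$ against $\Qb$. The \emph{partial matching} problem is to find a positive fraction of the values of $\pi_*$. Let $T(x)=x+x^2+2x^3+\cdots$ count unlabeled rooted trees by their number of vertices. Its radius of convergence is $\alpha\approx0.338$, and $T(\alpha)=1$ \cite{Otter48}. For constant $\lambda$ and $\rho$ the following is known.
\begin{itemize}
\item The information-theoretic threshold for partial matching is $\lambda\rho=1$ \cite{GML21,DD23}.
\item For $\rho>\sqrt\alpha$, detection is possible in polynomial time \cite{MWXY24}. So is partial matching, if $\lambda$ is large enough \cite{GML24,GMS24,MWXY23}.
\item For $\rho<\sqrt\alpha$, low-degree polynomials fail at detection \cite{DDL23,CDGL24}. Li \cite{Li25} introduced \emph{algorithmic contiguity} and used it to deduce the hardness of partial matching from the low-degree conjecture.
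\end{itemize}
These lower bounds are stated for degrees $n^{o(1)}$, which correspond to time $\exp(n^{o(1)})$. Exhaustive search takes time $\exp(O(n\log n))$. This leaves two questions.

\begin{question}
\begin{enumerate}
\item[(1)] How much time does partial matching take between the information-theoretic threshold and Otter's threshold?
\item[(2)] Does algorithmic contiguity hold there, with no conjecture, for a natural class of algorithms?
\end{enumerate}
\end{question}

Throughout the paper, $\lambda$ and $\rho$ are fixed and
\begin{equation}\label{eq-region}
1/\lambda<\rho<\sqrt\alpha\,.
\end{equation}
Our answer is expressed through the local limit of the model.

\begin{defn}[Correlated trees]\label{def-trees}
Consider a Galton--Watson tree in which each vertex has independent Poisson numbers of children attached by common edges, $A$-edges and $B$-edges, with means $\lambda\rho$, $\lambda(1-\rho)$ and $\lambda(1-\rho)$. Let $t$ be the cluster of the root using common edges and $A$-edges, and let $t'$ be its cluster using common edges and $B$-edges. Let $\mathsf P$ be the law of the pair of unlabeled rooted trees $(t,t')$. Let $\mathsf Q$ be the law of two independent Poisson$(\lambda)$ Galton--Watson trees.
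\end{defn}

The density $L=\mathrm d\mathsf P/\mathrm d\mathsf Q$ exists and satisfies $\rho^2\E_{\mathsf Q}[L^2]=T(\rho^2)$; see \cite{GMS24} and Lemma~\ref{lem-tree}. The function
\begin{equation}
\Lambda(p)=\lambda^{2-p}\rho^{p}\,\E_{\mathsf Q}[L^p]\,,\qquad 1\le p\le2\,,
\end{equation}
is continuous and log-convex, with $\Lambda(1)=\lambda\rho>1$ and $\Lambda(2)=T(\rho^2)<1$. Hence there is a unique $p_*\in(1,2)$ with $\Lambda(p_*)=1$. We define
\begin{equation}
\gamma=\gamma(\lambda,\rho)=2-p_*\,,\qquad r=\frac{p_*}{p_*-1}\,.
\end{equation}

\begin{thm}[Informal]\label{thm-informal}
Assume \eqref{eq-region} and fix $\epsilon>0$.
\begin{enumerate}
\item[(1)] Partial matching and detection can be achieved with probability $1-o(1)$ in time $\exp(n^{\gamma+\epsilon})$.
\item[(2)] Every polynomial $f$ of degree at most $n^{\gamma-\epsilon}$ satisfies $|\E_{\Pb}f|,|\E_{\Pb_{u,v}}f|\le C(\E_\Qb|f|^r)^{1/r}$. Assuming the low-degree conjecture as formulated in \cite{Li25}, no algorithm with running time $\exp(n^{\gamma-\epsilon})$ achieves partial matching with constant probability.
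\item[(3)] If Alice holds $A$, Bob holds $B$, and they exchange at most $n^{\gamma-\epsilon}$ bits, then $\Qb(\text{accept})\to0$ implies $\Pb(\text{accept})\to0$, and they find $\pi_*(1)$ with probability $o(1)$.
\end{enumerate}
\end{thm}

Only the last sentence of Item~(2) uses a conjecture.

\begin{remark}
Strict log-convexity of $\Lambda$ and the inequality $\E_{\mathsf Q}[L^p]>1$ give
\[
\frac{\log(1/T(\rho^2))}{\log(\lambda\rho/T(\rho^2))}<\gamma<\frac{2\log(1/\rho)}{\log(\lambda/\rho)}\,.
\]
For example, $0.58<\gamma(4,\frac12)<\frac23$. The lower bound is what one obtains by counting unlabeled trees, and it is never attained. At fixed degree the exponent depends on the law of $L$, and not only on its second moment. Also, $\gamma\to1$ as $\lambda\downarrow1/\rho$, so the running time becomes nearly exponential at the information-theoretic threshold.
\end{remark}

\begin{remark}
The usual low-degree advantage has the $L^2(\Qb)$ norm in the denominator. In this model it diverges as soon as the degree tends to infinity, because of rare dense subgraphs \cite{DDL23}. Earlier works remove these subgraphs by conditioning $\Pb$. We leave $\Pb$ unchanged and use a higher moment under $\Qb$. This gives an $L^2$ bound after an $o(1)$ perturbation of $\Qb$, which the conjecture in \cite{Li25} permits. We do not prove an $L^2$ bound in which only $\Pb$ is modified.
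\end{remark}

\subsection{Key challenges and innovations}

We first explain informally why the same exponent appears on both sides.
\begin{enumerate}
\item[(1)] Give a pair of paths, one in each graph, the weight $\prod_i\frac\rho\lambda L(t_i,t_i')$, where $t_i,t_i'$ are the trees hanging at the $i$-th vertices. For a suitable length, a known matched pair (a \emph{seed}) starts about $n^{p_*}$ pairs of paths of weight $1/n$, and about $n^{p_*-1}$ of them are true pairs. With slightly more than $n^{2-p_*}$ seeds and slightly shorter paths, one reaches $\Omega(n)$ true pairs but only $n^{2-\Omega(1)}$ pairs in all. The seeds can be guessed.
\item[(2)] The likelihood ratio $\mathrm d\Pb/\mathrm d\Qb$ is a sum over graphs $H$. In its $p$-th moment, an edge on a long path of $H$ should cost $\Lambda(p)$, once the hanging trees are summed. An edge that closes a cycle should cost $Dn^{p-2}$ if $H$ has at most $D$ edges. Both costs can be made less than one when $D\le n^{\gamma-\epsilon}$.
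\end{enumerate}
In (1), the false paths can cover the whole graph, so local approximations do not apply to them. We build the paths from short segments and discard any pair with too many continuations. The number of false pairs is then bounded for every guess of the seeds.

The main difficulty is in (2). There is no orthogonality for $p<2$, and losing a constant factor per edge would change the exponent. The hanging trees must therefore be summed before any norm is taken, although polynomially many of them are embedded disjointly in the same graph. Proposition~\ref{prop-block} resolves this. It says that gluing a local piece to an \emph{arbitrary} symmetric polynomial costs no more than multiplying by a function of independent Galton--Watson trees, provided the polynomial is measured on slightly more vertices. This estimate can be iterated polynomially many times.

\subsection{Comparison to related work}

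The closest algorithm is that of Mossel and Xu \cite{MX20}. At logarithmic degree, it matches exactly in time $\exp(n^{\epsilon})$ for every $\epsilon>0$. We take from it the enumeration of seeds, the use of disjoint paths to seeds, and the deletion of vertices to create independence. The use of $L$ to compare neighborhoods comes from \cite{GML24,PSSZ22}. The quasi-polynomial algorithm of \cite{BCL19} needs much larger degrees. We know of no earlier $\exp(n^{1-\Omega(1)})$ algorithm in the region \eqref{eq-region}.

Our lower bound starts from the subgraph expansion of \cite{MWXY24,DDL23} and the diagonalization of $L$ in \cite{GMS24}. The passage from $\Pb_{u,v}$ to recovery is due to \cite{Li25}; see also \cite{DHSS25,Li26}. Fractional moment criteria such as $\Lambda(p)<1$ are familiar from smoothing transforms \cite{DL83} and localization theory \cite{AM93}. General versions of the low-degree conjecture \cite{Hopkins18} have counterexamples \cite{BHJK25,Mao26}, so the conditional part of Theorem~\ref{thm-informal} should be read as evidence about this particular model.

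\subsection{Notation}

For a rooted tree $\tau$, we write $|\tau|$ for its number of edges, and $\bullet$ for the tree with one vertex. The number of automorphisms of $H$, fixing the root if there is one, is $\Aut(H)$. We write $(n)_v=n(n-1)\cdots(n-v+1)$. The likelihood ratio of the first $d$ levels of $(t,t')$ is $L_d$. Norms $\|\cdot\|_p$ are taken under $\Qb$ or $\mathsf Q$. Constants $c,C>0$ may depend on the parameters fixed so far, but not on $n$.

\subsection{Organization of this paper}

Section~\ref{sec-framework} states a decomposition of the likelihood ratio and derives Items~(2) and (3) of Theorem~\ref{thm-informal}. Section~\ref{sec-alg} proves Item~(1). Section~\ref{sec-lower} proves the decomposition. Standard tools are collected in Appendix~\ref{app-prelim}, and Proposition~\ref{prop-block} is proved in Appendix~\ref{app-block}.

\section{Low-degree bounds and algorithmic contiguity}\label{sec-framework}

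\begin{thm}\label{thm-decomp}
Fix $\epsilon\in(0,\gamma)$ and let $D=\lfloor n^{\gamma-\epsilon}\rfloor$. Let $\Pb'$ be $\Pb$ or any $\Pb_{u,v}$. Then $\mathrm d\Pb'/\mathrm d\Qb=Z_1+Z_2+Z_3$, where, uniformly in $u,v$:
\begin{enumerate}
\item[(1)] $\|Z_1\|_2=O(1)$ and $\|Z_2\|_{p_*}=o(1)$;
\item[(2)] $\E_\Qb[fZ_3]=0$ for every polynomial $f(A,B)$ of degree at most $D$;
\item[(3)] $|\E_\Qb[a(A)b(B)Z_3]|\le\rho^D\|a\|_2\|b\|_2$ for all functions $a,b$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor-main}
In the setting of Theorem~\ref{thm-decomp}, the following hold.
\begin{enumerate}
\item[(1)] For polynomials $f$ and $f_{u,v}$ of degree at most $D$, we have $|\E_{\Pb'}f|\le C\|f\|_2+o(1)\|f\|_r$ and
\begin{equation}\label{eq-overlap}
\E_{\Pb_*}\Big[\frac1n\sum_uf_{u,\pi_*(u)}\Big]\le C\Big(\frac1{n^2}\sum_{u,v}\E_\Qb|f_{u,v}|^r\Big)^{1/r}.
\end{equation}
\item[(2)] Suppose that Alice holds $A$, Bob holds $B$, and they run a randomized interactive protocol with at most $D/2$ bits. Then $\Pb'(\text{accept})\le C\,\Qb(\text{accept})^{1/2}+o(1)$. If Bob finally outputs a vertex $\hat v$, then $\Pb_*(\hat v=\pi_*(1))=o(1)$.
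\item[(3)] There is $\Qb'$ with $\operatorname{TV}(\Qb,\Qb')=o(1)$ and $\sup_{\deg f\le D}\E_{\Pb'}[f]/\sqrt{\E_{\Qb'}[f^2]}=O(1)$.
\end{enumerate}
\end{cor}

For scale, the right side of \eqref{eq-overlap} is $Cn^{-1/r}$ when $(f_{u,v})$ is a permutation matrix.

\begin{proof}
The first bound in (1) is H\"older's inequality. The left side of \eqref{eq-overlap} equals $n^{-2}\sum_{u,v}\E_{\Pb_{u,v}}f_{u,v}$, so \eqref{eq-overlap} follows from $r>2$ and Jensen's inequality.

In (2), we may fix the random bits, by Jensen's inequality. Each of the events $\{\text{accept}\}$ and $\{\hat v=v\}$ is then a disjoint union of at most $2^{D/2}$ product sets. The contribution of $Z_3$ to its probability is at most $(\sqrt2\rho)^D=o(1)$. This gives the first claim, and also
\[
\Pb_*(\hat v=\pi_*(1))=\frac1n\sum_v\Pb_{1,v}(\hat v=v)\le\frac Cn\sum_v\Qb(\hat v=v)^{1/2}+o(1)\le\frac C{\sqrt n}+o(1)\,.
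\]

For (3), take $\mathrm d\Qb'/\mathrm d\Qb$ proportional to $1+|Z_2|$, and use $(\E_\Qb[fZ_2])^2\le\E_\Qb|Z_2|\cdot\E_\Qb[f^2|Z_2|]$.
\end{proof}

Assuming \cite[Conjecture~2.2]{Li25}, it is shown in \cite[Theorem~2.4]{Li25} that Item~(3) has the following consequence: no test running in time $n^{D/(\log n)^C}$ accepts with probability $o(1)$ under $\Qb$ and $\Omega(1)$ under $\Pb'$. Suppose that an estimator $\hat\pi$ is correct on $\Omega(n)$ vertices in expectation. Symmetrize it by relabeling its inputs at random. Then $\{\hat\pi(1)=1\}$ has probability $1/n$ under $\Qb$ and $\Omega(1)$ under $\Pb_{1,1}$. Since $\epsilon$ is arbitrary, Items~(2) and (3) of Theorem~\ref{thm-informal} follow.

\section{Partial recovery in subexponential time}\label{sec-alg}

A \emph{matching} is a set of pairs $(u,v)\in[n]^2$ with distinct first coordinates and distinct second coordinates.

\begin{thm}\label{thm-alg}
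For every $\epsilon>0$ there are $\iota>0$ and an algorithm with running time $\exp(O(n^{\gamma+\epsilon}))$ that outputs a matching with the following properties, with probability $1-o(1)$. Under $\Pb_*$, it contains at least $\iota n$ pairs $(u,\pi_*(u))$ and $o(n)$ other pairs. Under $\Qb$, it contains $o(n)$ pairs.
\end{thm}

\subsection{A selection rule on trees}

A \emph{rule of depth $\ell$} assigns to two rooted trees a set $\mathcal R(t,t')$ of pairs of vertices at depth $\ell$. It may use only the first $\ell$ levels, and it must commute with isomorphisms of each tree. Under $\mathsf P$, a pair is \emph{true} if its two members are the same vertex of the tree in Definition~\ref{def-trees}. Let $a$ be the expected number of true pairs selected under $\mathsf P$, and let $a_0=\E_{\mathsf Q}|\mathcal R|$.

\begin{lemma}\label{lem-rule}
For every $0<\theta<p_*-1$ there is a computable rule with $1<a<a_0$ and $\frac{\log a_0}{\log a}<\frac{1+\theta}\theta$.
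\end{lemma}

\begin{proof}
Let $Y=\rho L_d/\lambda$. Since $L_d\to L$ in $L^2$, for large $d$ the convex function $p\mapsto\lambda^2\E_{\mathsf Q}[Y^p]$ equals $1$ at some $p\in(1+\theta,2)$ and is less than $1$ at $2$. For this $p$, the measure $\nu=\lambda^2Y^p\,\mathsf Q$ is a probability measure. The derivative of the function at $p$ is $\E_\nu\log Y=:-\mu$, and $\mu>0$ by convexity.

By the law of large numbers, there are finite sets $\mathcal G_b$ of $b$-tuples of pairs of depth-$d$ trees such that $\nu^{\otimes b}(\mathcal G_b)\to1$ and $\prod_iY_i=e^{-\mu b+o(b)}$ on $\mathcal G_b$. Changing the measure gives
\[
\lambda^{2b}\,\mathsf Q^{\otimes b}(\mathcal G_b)=e^{p\mu b+o(b)}\,,\qquad(\lambda\rho)^b\,\mathsf P^{\otimes b}(\mathcal G_b)=e^{(p-1)\mu b+o(b)}\,.
\]
Put $\ell=b+d$. For $z\in t$ at depth $\ell$ and $1\le i\le b$, let $t_i$ be the depth-$d$ subtree at the $i$-th vertex of the path from the root to $z$, with the branch containing $z$ removed. Select $(z,z')$ if $(t_i,t_i')_{i\le b}\in\mathcal G_b$. By the Mecke formula, $a=(\lambda\rho)^\ell\,\mathsf P^{\otimes b}(\mathcal G_b)$ and $a_0=\lambda^{2\ell}\,\mathsf Q^{\otimes b}(\mathcal G_b)$. As $b\to\infty$, we have $a\to\infty$ and $\log a_0/\log a\to p/(p-1)<(1+\theta)/\theta$.
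\end{proof}

Let $\mathcal R^k$ be the rule of depth $k\ell$ that applies $\mathcal R$ repeatedly, each time to the two subtrees below a selected pair. Under $\mathsf P$, the selected true pairs form a Galton--Watson process with mean $a$ and finite variance. Below a pair that is not true, the two subtrees have law $\mathsf Q$. Thus $\E_{\mathsf P}|\mathcal R^k|\le a^k+C\sum_{i<k}a^ia_0^{k-1-i}\le C'a_0^k$. The Paley--Zygmund and Markov inequalities give, for all $k$ and all large $n$,
\begin{equation}\label{eq-good}
\mathsf P\big(\mathcal R^k\text{ contains at least }a^k/2\text{ true pairs, and }|\mathcal R^k|\le a_0^k\log n\big)\ge c\,.
\end{equation}

\subsection{The algorithm}

Choose $\theta$ in Lemma~\ref{lem-rule} with $1-\theta<\gamma+\epsilon$, and define $\epsilon_1>0$ by $1-\theta+\theta\frac{\log a_0}{\log a}=2-2\epsilon_1$. Let $\eta>0$ be sufficiently small in terms of $\lambda,\rho,\theta,\epsilon_1$. Put
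\[
M=\lceil n^{1-\theta}\rceil,\qquad m=\Big\lceil\frac4{\epsilon_1}\Big\rceil,\qquad k=\Big\lfloor\frac{\eta\log n}{2\ell\log(2\lambda)}\Big\rfloor,\qquad h=\Big\lceil\frac{5\eta\log n}{\log(\lambda\rho)}\Big\rceil .
\]
Let $S$ be the largest integer with $Ma^{kS}\le n^{1-3\eta}$. Since $n^{\Omega(1)}\le a^k\le n^{\eta/2}$, we have $S=O(1)$ and $Ma^{kS}\ge n^{1-3.5\eta}$.

A \emph{state} is a tuple $(u_0,u;v_0,v)$. Its $A$-ball is the subgraph of $A-u_0$ formed by $u$ and the edges with an endpoint at distance less than $k\ell$ from $u$. Its $B$-ball is defined in the same way from $v_0$ and $v$. Suppose that both balls are trees and that $\mathcal R^k$ selects at most $a_0^k\log n$ pairs in them. Then each selected pair $(z,z')$ gives a \emph{successor} $(\mathrm{parent}(z),z;\mathrm{parent}(z'),z')$. Otherwise the state has no successors.

A \emph{guess} is a map $\sigma:[M]\to[n]$. A \emph{chain} starts at a state $(0,i;0,\sigma(i))$, where $0$ is a dummy vertex, and passes to a successor $S$ times. From its last state $(u_0,u;v_0,v)$, it follows a path of length $h$ in $A$ from $u$ and a path of length $h$ in $B$ from $v$. The ends of these paths form its \emph{endpoint} $(w,w')$. Its \emph{$A$-support} is the vertex set of its $A$-path and of the $S$ balls in $A$ that were used. Its $B$-support is defined in the same way.

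A pair $(u,v)$ is \emph{declared} by $\sigma$ if there are $m+2$ chains such that:
\begin{itemize}
\item their $A$-supports are pairwise disjoint and avoid $u$;
\item their $B$-supports are pairwise disjoint and avoid $v$;
\item each endpoint $(w,w')$ satisfies $A_{u,w}=B_{v,w'}=1$.
\end{itemize}
For each guess, the algorithm computes a maximum matching among the declared pairs. It outputs the largest of these matchings. By enumeration, this takes time $n^{M+O(\log n)}$. Theorem~\ref{thm-alg} follows from the next two lemmas. In their proofs we relabel $B$ so that $\pi_*$ is the identity.

\subsection{Proof of Theorem~\ref{thm-alg}}

Under $\Pb_*$, call $(u,v)$ \emph{false} if $v\ne\pi_*(u)$. Under $\Qb$, call every pair false.

\begin{lemma}
Under $\Pb_*$ and under $\Qb$, with probability $1-o(1)$, no guess declares a matching of $n^{1-\theta/2}$ false pairs.
\end{lemma}

\begin{proof}
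The size of a ball of radius $R$ is dominated by that of $R$ generations of a branching process, whose $j$-th moment is at most $C_j\lambda^{jR}$. Taking $j$ large, we see that with probability $1-o(1)$ all balls of radius $\max(h,k\ell)$ in $A$ and $B$ have at most $n^{C_0\eta}$ vertices, where $C_0$ depends only on $\lambda,\rho$. We work on this event. All supports then have size $O(n^{C_0\eta})$.

For $W\subset[n]$, let $R_W$ be the set of endpoints of chains in $(A-W,B-W)$. Since $a^{kS}\le n^\theta$, for every guess and every $W$,
\begin{equation}\label{eq-RW}
|R_W|\le M(a_0^k\log n)^Sn^{2C_0\eta}\le n^{2-\epsilon_1}.
\end{equation}

Suppose that some guess declares a matching as in the statement. For each of its pairs $(u,v)$, at most one of the $m+2$ chains has $v$ in its $A$-support, and at most one has $u$ in its $B$-support. Keep $m$ other chains. Draw an arrow from $(u,v)$ to every other pair that has a coordinate in $\{u,v\}$ or in a support of these chains. The out-degrees are $O(n^{C_0\eta})$, so there are $M$ pairs with no arrows between them. Let $W$ be the set of their coordinates. Deleting $W$ changes none of the balls and paths of their chains. Hence each of these pairs $(u,v)$ has $m$ elements $(w,w')\in R_W$, with distinct $w$ and distinct $w'$, such that $A_{u,w}=B_{v,w'}=1$.

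Now fix the guess and the $M$ pairs, in at most $n^{3M}$ ways, and condition on $(A-W,B-W)$ satisfying \eqref{eq-RW}. The pairs are false and mutually disjoint, so the variables $A_{u,w},B_{v,w'}$ with $w,w'\notin W$ are independent Bernoulli$(q)$. The total probability is at most $n^{3M}(q^2n^{2-\epsilon_1})^{mM}\le(\lambda^{2m}/n)^M=o(1)$.
\end{proof}

\begin{lemma}
Under $\Pb_*$, with probability $1-o(1)$, the correct guess declares $\Omega(n)$ pairs $(u,\pi_*(u))$.
\end{lemma}

\begin{proof}
We construct sets $U_0=[M],U_1,\dots,U_S$ by exploring $A\cup B$. At the start, only the vertices of $U_0$ are \emph{discovered}. For $i=0,\dots,S-1$, we process the vertices $u\in U_i$ one at a time. We skip $u$ if an edge at $u$, other than the edge to its parent, has already been revealed. Otherwise we run a breadth-first search from $u$ to depth $k\ell$. It reveals, one by one, all unrevealed pairs at the vertices of depth less than $k\ell$. We abort the search if it finds an edge to a discovered vertex, or if it finds more than $n^\eta$ vertices.

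A search that is not aborted finds exactly the two balls of the state $(u_0,u;u_0,u)$, where $u_0$ is the parent of $u$, or $0$ if $u\in U_0$. If these balls satisfy the event in \eqref{eq-good}, the search is \emph{successful}, and we add $\lceil a^k/2\rceil$ vertices of selected true pairs to $U_{i+1}$.

We have $|U_i|\le Ma^{ki}$, so at most $n^{1-2\eta}$ vertices are ever discovered. Given the past, a search finds an edge to a discovered vertex with probability $O(n^{-\eta})$. Up to size $n^\eta$, it can be coupled to the tree of Definition~\ref{def-trees} with error $O(n^{-\eta})$. That tree has expected size $O(n^{\eta/2})$ up to depth $k\ell$. So each search succeeds with conditional probability at least $c/2$. The expected number of skipped vertices in $U_i$ is $O(n^{-2\eta}Ma^{ki})$. By induction on $i$, using Markov's and Chernoff's inequalities,
\[
|U_S|=\Omega(Ma^{kS})=\Omega(n^{1-3.5\eta})
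\]
with probability $1-o(1)$. Each vertex of $U_0$ has at most $a^{kS}$ descendants in $U_S$. Successful searches that descend from different vertices of $U_0$ are vertex-disjoint.

Let $V'$ be the set of undiscovered vertices. No pair within $V'$, or between $V'$ and $U_S$, has been revealed. Call $u\in V'$ \emph{rich} if its depth-$h$ neighborhood in $(A\cap B)[V']$ is a tree that has $m+2$ branches, each with at least $n^{4\eta}$ vertices at depth $h$. For small $\eta$, the neighborhoods of two given vertices can be coupled, with error $o(1)$, to independent Poisson Galton--Watson trees of mean $\lambda\rho+O(n^{-2\eta})$. By the Paley--Zygmund inequality, a vertex is rich with probability $\Omega(1)$. By Chebyshev's inequality, $\Omega(n)$ vertices are rich with probability $1-o(1)$.

Finally, reveal the edges of $A\cap B$ between $V'$ and $U_S$, and fix a rich vertex $u$. With probability $1-o(1)$, the last level of each of its $m+2$ branches has a neighbor in $U_S$. Choose one such neighbor at random for each branch. These choices are independent and uniform in $U_S$, so they descend from distinct vertices of $U_0$ with probability $1-O(1/M)$. Following each branch up to the child of $u$ then completes $m+2$ chains that declare $(u,u)$. By Markov's inequality, all but $o(n)$ rich vertices are declared with probability $1-o(1)$.
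\end{proof}

\section{Decomposition of the likelihood ratio}\label{sec-lower}

In this section we prove Theorem~\ref{thm-decomp}. Fix $p\in(p_*,2)$ with $p-p_*<\epsilon/2$. Then
\begin{equation}\label{eq-p}
\Lambda(p)<1\,,\qquad Dn^{p-2}\le n^{-\epsilon/2}.
\end{equation}
By Lemma~\ref{lem-tree}, $L$ depends continuously on $\rho$ in $L^2(\mathsf Q)$. So we can fix $\delta>0$ such that $\rho'=\rho/(1-2\delta)^2<\sqrt\alpha$ and $\widetilde\Lambda(p)<1$. Here $\widetilde\Lambda$, $\widetilde L$ and $\widetilde L_d$ are defined with $\rho'$ in place of $\rho$. Put $\Delta=\lceil\log n\rceil$.

\subsection{Pinned polynomials}

Let $\mathbf A=(A^0,A^1,A^2)$ and $\mathbf B=(B^0,B^1,B^2)$ be six independent random graphs on $\mathbb N$ with edge probability $q$. A \emph{shape} is a finite simple graph whose edges have colors in $\{0,1,2\}$ and some of whose vertices are \emph{pins}. Only pins may be isolated. After placing the pins at distinct points of $[N]$, put
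\[
X_H(\mathbf A)=\sum_\psi\prod_{e\in E(H)}\big(A^{\mathrm{color}(e)}_{\psi(e)}-q\big),
\]
where $\psi$ runs over the injections $V(H)\to[N]$ that extend the placement.

A \emph{pinned polynomial} is a formal sum $G=\sum c_{H,H'}X_H(\mathbf A)X_{H'}(\mathbf B)$, in which all $H$ have the same pins and all $H'$ have the same pins. For each $N$ only finitely many terms are nonzero. We write $\|G\|_{[N]}$ for the $L^p$ norm of the resulting random variable. It does not depend on where the pins are placed.

Averaging over the edges at one vertex deletes the monomials that use this vertex. Therefore $\|G\|_{[N]}$ is nondecreasing in $N$, separately on each side. For the same reason, adding an isolated pin does not increase the norm.

\begin{lemma}\label{lem-star}
Let $N\le2n$, and let $z,y_1,\dots,y_j$ be pins of $G$ on one side. Suppose that no shape has an edge $zy_i$, or an edge of color $c$ at $z$. Form $G'$ by adding the edges $zy_i$ in color $c$ and unpinning the $y_i$. Then $\|G'\|_{[N]}\le C^j(j!)^{1-1/p}\|G\|_{[N]}$, where $C$ depends only on $\lambda$.
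\end{lemma}

\begin{proof}
We have $G'=\sum_y\prod_i(A^c_{z,y_i}-q)\,G(y)$, where $y$ runs over the placements of $y_1,\dots,y_j$. Each $G(y)$ is independent of the edges of $A^c$ at $z$. Condition on these edges and apply Minkowski's inequality. This gives $\|G'\|_{[N]}\le\|\Sigma\|_p\|G\|_{[N]}$, where
\[
\Sigma=\sum_y\prod_i(A^c_{z,y_i}+q)\le\sum_i\binom ji(\deg z)_i(2\lambda)^{j-i}.
\]
The factorial moments of the binomial law give $\E\Sigma\le C^j$ and $\E\Sigma^2\le C^jj!$. Finally, $\|\Sigma\|_p\le\|\Sigma\|_1^{2/p-1}\|\Sigma\|_2^{2-2/p}$.
\end{proof}

This bound loses a constant per edge, so we need a sharp replacement along paths. For rooted trees $\tau_1,\dots,\tau_b$, let $J=J(\tau_1,\dots,\tau_b)$ be a path $z_1\cdots z_b$ with $\tau_i$ rooted at $z_i$. All edges of $J$ have color $0$. Suppose that $G$ has, on one side, a pin $z$ such that
\begin{equation}\label{eq-pin}
\text{in every shape, $z$ has no edge of color $0$; and if $b\ge2$, then $z$ is not isolated.}
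\end{equation}
Define $J\diamond G$ by gluing $J$ to every shape on that side, with $z_b$ identified with $z$ and all other vertices of $J$ new. The pin $z$ is replaced by the pin $z_1$.

Now let $G$ have such a pin on each side. For a family $\mathcal T$ of rooted trees, put
\[
\mathsf B_{b,\mathcal T}\,G=\sum_{\tau_1,\dots,\tau_b\in\mathcal T}\frac{\omega^{|J|}}{\prod_i\Aut(\tau_i)}\;J\diamond_{\mathbf A}(J\diamond_{\mathbf B}G)\,.
\]
Let $\widetilde L_{\mathcal T}$ be the part of the expansion \eqref{eq-Lexp} of $\widetilde L$ indexed by $\mathcal T$.

\begin{proposition}\label{prop-block}
Fix $b$ and a family $\mathcal T$ of bounded height, and let $\omega=(1+o(1))\rho'/\lambda$. Uniformly over $n\le N\le n+n/\log n$, and over $G$ as above with at most $n/\log n$ pins on each side,
\[
\|\mathsf B_{b,\mathcal T}\,G\|_{[N]}\le\Big(4\big(\lambda^{2-p}\rho'^{\,p}\big)^{(b-1)/p}\|\widetilde L_{\mathcal T}\|_p^b+o(1)\Big)\|G\|_{[N+\Delta]}\,.
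\]
\end{proposition}

The proof is given in Appendix~\ref{app-block}.

\subsection{Proof of Theorem~\ref{thm-decomp}}

It suffices to treat $\Pb_{1,1}$, since the other measures are obtained from it by relabeling and averaging.

\paragraph{Step 1: the expansion.}
Let $H$ run over unlabeled graphs with a root $o$ and no isolated vertex other than possibly $o$. Write $e(H)$ for the number of edges and $v(H)\le n-1$ for the number of other vertices. Define $X_H(A)$ as above, with no colors, with $N=n$, and with $o$ placed at $1$. Put $\beta=\rho/(q(1-q))$.

Given $\pi_*$, the likelihood ratio is $\prod_e(1+\beta(A_e-q)(B_{\pi_*(e)}-q))$. Expanding and averaging over $\pi_*$ gives
\begin{equation}\label{eq-expansion}
\frac{\mathrm d\Pb_{1,1}}{\mathrm d\Qb}=\sum_H\frac{\beta^{e(H)}X_H(A)X_H(B)}{\Aut(H)\,(n-1)_{v(H)}}=\sum_H\rho^{e(H)}\Phi_H(A)\Phi_H(B)\,,
\end{equation}
where the functions $\Phi_H=X_H/\|X_H\|_2$ are orthonormal. For $g>0$, put
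\[
Y_H=\frac{\beta^{e(H)}g^{-v(H)}}{\Aut(H)}X_H(A)X_H(B)\,.
\]
We will take $g$ in the interval $I=[n-n/\log n,\,n+n/\log n]$. All estimates are uniform in $g\in I$.

\paragraph{Step 2: skeletons.}
Let $c_0=\lceil20/\epsilon\rceil$. A connected component is \emph{heavy} if it has more than $c_0$ edges outside a spanning tree, and \emph{light} otherwise. There are at most $C(e+1)^{2c_0+1}\alpha^{-e}$ connected light graphs with $e$ edges, rooted or not. Taking the Euler product over components gives
\begin{equation}\label{eq-light}
\sum_{H\text{ with light components only}}s^{2e(H)}<\infty\qquad\text{for }s<\sqrt\alpha\,.
\end{equation}

Let $d$ be a large constant, chosen in Step~5. The \emph{core} of a heavy component is obtained by repeatedly deleting leaves other than $o$. Each vertex outside the core has a tree hanging below it. The \emph{skeleton} $K(H)$ is the graph induced by the cores of the heavy components, together with those of their other vertices whose hanging tree has height at least $d$. A \emph{tip} is a leaf of $K(H)$ other than $o$.

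The graphs with a given skeleton $K$ are obtained exactly as follows. Attach a rooted tree of height at most $d$ at each vertex of $K$, with height exactly $d$ at each tip, and add arbitrary light components. We call the attached trees \emph{decorations}. We will prove that
\begin{equation}\label{eq-goal}
\Big\|\sum_{H:\,1\le e(K(H))\le D}Y_H\Big\|_p=o(1)\,.
\end{equation}

We first deduce the theorem from \eqref{eq-goal}. Integrate $\sum_{e(K(H))\le D}Y_H$ over $g\in I$ against the density $g^{n-1}e^{-g}/(n-1)!$. The result is $\sum_Hs_H\rho^{e(H)}\Phi_H(A)\Phi_H(B)$, where
\[
s_H=\mathbf 1_{\{e(K(H))\le D\}}\,\mathrm{Prob}\big(\mathrm{Gamma}(n-v(H))\in I\big)\in[0,1]\,.
\]
Let $Z_2$ be the part of this sum with nonempty skeleton, and put
\[
Z_3=\sum_{e(H)>D}(1-s_H)\rho^{e(H)}\Phi_H(A)\Phi_H(B)\,.
\]
These have the required properties, by \eqref{eq-goal} and orthonormality. The rest of \eqref{eq-expansion} is $Z_1$, and it has two parts. The terms $s_H\rho^{e(H)}\Phi_H\Phi_H$ with empty skeleton have bounded $L^2$ norm by \eqref{eq-light}. The terms $(1-s_H)\rho^{e(H)}\Phi_H\Phi_H$ with $e(H)\le D$ number at most $n^{2D}$, and for them $1-s_H\le e^{-cn/\log^2n}$. Their sum is $o(1)$ in $L^2$.

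\paragraph{Step 3: plane forests.}
By the orbit--stabilizer formula, the sum in \eqref{eq-goal} can be taken over $K$, over an assignment of decorations $\tau_z$ to its vertices, and over the light part $H_0$. The factor $1/\Aut(H)$ then becomes $1/\big(\Aut(K)\Aut(H_0)\prod_z\Aut(\tau_z)\big)$.

For each isomorphism class $K$, fix a spanning forest, an order of its trees, and a root in the core of each tree. If $o\in K$, we take $o$ as the first root. Let $j_z$ be the number of children of $z$. Each of the $\prod_zj_z!$ ways of ordering the children encodes $K$ as a plane forest $\mathsf F$ together with a set $E'$ of \emph{closing edges}. Two orderings with the same encoding differ by an automorphism of $K$. Averaging over the orderings, we may therefore replace
\[
\sum_K\frac1{\Aut(K)}\qquad\text{by}\qquad\sum_{\mathsf F}\frac1{\prod_zj_z!}\sum_{E'}c(\mathsf F,E')\,,\qquad0\le c(\mathsf F,E')\le1\,.
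\]
Here $\mathsf F$ also records whether its first root is $o$. Let $Y_{\mathsf F,U,x}$ be the part of \eqref{eq-goal} with forest $\mathsf F$ and with $x$ closing edges whose set of endpoints is $U$. The tips are the childless vertices outside $U$, so they are determined by $(\mathsf F,U)$. If $\mathsf F$ has $l$ trees, then
\begin{equation}\label{eq-x}
\max(c_0l,|U|/2)\le x\le D\,.
\end{equation}

Call a vertex $z$ \emph{special} if $z\in U$ or $j_z\ne1$. Directly above each special vertex there is a maximal, possibly empty, path of nonspecial vertices. Let $b\ge2$ be a constant, chosen in Step~4. Divide each such path, from the top, into \emph{long blocks} of $b$ vertices, leaving fewer than $b$ vertices over. Every leftover vertex and every special vertex is a block by itself. Give color $1$ to the forest edges between blocks, color $2$ to the closing edges, and color $0$ to all other edges of $H$.

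We now decouple the colors by a standard device \cite{dlPG99}. Independently for each pair $e$, choose a color $c$ with probabilities $1-2\delta,\delta,\delta$. Set $A^c_e=A_e$, and sample the other two variables afresh. Then $\mathbf A$ has the required law. For a shape with $e_i$ edges of color $i$,
\[
\E[X_H(\mathbf A)\mid A]=(1-2\delta)^{e_0}\delta^{e_1+e_2}X_H(A)\,.
\]
Do the same for $B$. Then $Y_{\mathsf F,U,x}$ is a conditional expectation of its colored version $G$, in which the weight $\beta$ becomes $\beta/(1-2\delta)^2$ on edges of color $0$ and $\beta/\delta^2$ on the other edges. Hence $\|Y_{\mathsf F,U,x}\|_p\le\|G\|_{[n]}$.

\paragraph{Step 4: the bound for one forest.}
We build $G$ from a polynomial $G_0$ whose pins are $U$, and also $o$ if it lies in the light part. This polynomial is the product of the sum over the light parts and
\[
\sum_{E'}c(\mathsf F,E')\prod_{e\in E'}\frac\beta{\delta^2}(A^2_e-q)(B^2_e-q)\,.
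\]
The two factors are independent. For $N=(1+o(1))n$, the terms of the first factor are orthogonal, with $L^2$ norms at most $(\rho'+o(1))^{e(H_0)}$. So this factor has bounded norm by \eqref{eq-light}. By \eqref{eq-multi}, the $p$-th moment of the second factor is at most
\[
2^x\binom{2x^2}x(Cn^{p-2})^x\le(C'Dn^{p-2})^x.
\]
By \eqref{eq-p}, we conclude that $\|G_0\|_{[N]}\le C\xi^x$ with $\xi=n^{-\epsilon/5}$.

Process the blocks from the leaves to the roots, on both sides at once. Consider a block with last vertex $z$. Add $z$ as an isolated pin if it is not already a pin. Its $j_z$ children are pins at this stage. Join them to $z$ in color $1$ and unpin them, with weight $(\beta/(\delta^2g))^{j_z}/j_z!$. Since $2-2/p<1$, Lemma~\ref{lem-star} shows that this multiplies the norm by at most $C^{j_z}$.

Now \eqref{eq-pin} holds. Apply $\mathsf B_{b,\mathcal T}$ for a long block and $\mathsf B_{1,\mathcal T}$ otherwise, with
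\[
\omega=\frac\beta{(1-2\delta)^2g}=(1+o(1))\frac{\rho'}\lambda\,.
\]
The family $\mathcal T$ consists of the trees of height exactly $d$ at a tip, and of height at most $d$ elsewhere. Accordingly, $\widetilde L_{\mathcal T}$ is $\widetilde L_d-\widetilde L_{d-1}$ or $\widetilde L_d$. When all blocks have been processed, unpin each root other than $o$, with weight $1/g$. By the triangle inequality this costs at most $n^2/g\le2n$ per root. The result is $G$.

There are at most $D$ blocks and $D+1$ pins. So we use Proposition~\ref{prop-block} only for $N\le n+D\Delta$, which is within its range. We have $\|\widetilde L_d\|_p\le\|\widetilde L\|_p$ and $\|\widetilde L_d-\widetilde L_{d-1}\|_p\to0$. Hence there are a constant $C_1\ge1$, independent of $b$ and $d$, and positive numbers $\zeta_d\to0$, such that for large $n$ a block multiplies the norm by at most
\[
\mathrm{cost}=\begin{cases}C_1\widetilde\Lambda(p)^{(b-1)/p}&\text{for a long block},\\ \zeta_d&\text{for a tip},\\ C_1^{j_z+1}&\text{for any other single vertex }z.\end{cases}
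\]
Fix $b$ so that the first quantity is at most $1/2$. We have shown that
\begin{equation}\label{eq-one}
\|Y_{\mathsf F,U,x}\|_p\le C\xi^x(2n)^l\prod_{\text{blocks}}\mathrm{cost}\,.
\end{equation}

\paragraph{Step 5: summation.}
By \eqref{eq-x}, we have $\sum_x\xi^x\le2\xi^{c_0l/2}\xi^{|U|/4}\le2n^{-2l}\xi^{|U|/4}$. Thus the sum of \eqref{eq-one} over all $(\mathsf F,U,x)$ is at most $C\sum_{l\ge1}(2\Xi/n)^l$. Here $\Xi$ is the sum of $\xi^{|U|/4}\prod\mathrm{cost}$ over single plane trees with a marked set $U$.

Consider such a tree with $m$ special vertices. Contracting the nonspecial paths gives one of at most $8^m$ marked plane trees. Summing over the length of each of the $m$ contracted paths gives a factor of at most $C_2=2bC_1^{2b}$. The exponents $j_z+1$ of the special vertices sum to less than $2m$. Every childless vertex is a tip or lies in $U$, and there are fewer vertices with $j_z\ge2$ than childless vertices. So at least $m/2$ special vertices are tips or lie in $U$. For large $n$ we have $\xi^{1/4}\le\zeta_d$, and therefore
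\[
\Xi\le\sum_{m\ge1}\big(8C_2C_1^2\zeta_d^{1/2}\big)^m.
\]
The constants $C_1,C_2$ do not depend on $d$, so we can choose $d$ with $\Xi\le1$. This proves \eqref{eq-goal} and Theorem~\ref{thm-decomp}.\qed

\appendix

\section{Preliminary results on trees and martingales}\label{app-prelim}

For a rooted tree $t$, let $t_w$ be the subtree below a child $w$ of the root. Put $\varphi_\bullet=1$. If the root of $\tau$ has branches $\tau_1,\dots,\tau_j$, define
\begin{equation}\label{eq-phi}
\varphi_\tau(t)=\sum_{I\subset[j]}\ \prod_{i\notin I}\big(-\lambda\mathbf 1_{\{\tau_i=\bullet\}}\big)\sum_{(w_i)_{i\in I}}\ \prod_{i\in I}\varphi_{\tau_i}(t_{w_i})\,,
\end{equation}
where the $w_i$ are distinct children of the root of $t$. The next lemma is the diagonalization of \cite{GMS24}, written in this basis.

\begin{lemma}\label{lem-tree}
For $\rho<\sqrt\alpha$, the density $L$ exists and has the orthogonal expansion
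\begin{equation}\label{eq-Lexp}
L(t,t')=\sum_\tau\frac{(\rho/\lambda)^{|\tau|}}{\Aut(\tau)}\varphi_\tau(t)\varphi_\tau(t')
\end{equation}
in $L^2(\mathsf Q)$. The term indexed by $\tau$ has norm $\rho^{|\tau|}$. The terms of height at most $d$ sum to $L_d$.
\end{lemma}

\begin{proof}
The subtrees at the root of a Galton--Watson tree form a Poisson process. Inductively $\E\varphi_\sigma=\mathbf 1_{\{\sigma=\bullet\}}$, so \eqref{eq-phi} is the multiple Wiener--It\^o integral of $\varphi_{\tau_1}\otimes\dots\otimes\varphi_{\tau_j}$ for this process. We use the isometry and the chaos expansion for these integrals \cite[Chapters~12 and~18]{LP18}. By induction on $d$, the $\varphi_\tau$ of height at most $d$ form an orthogonal basis for the functions of the first $d$ levels, and $\E\varphi_\tau^2=\lambda^{|\tau|}\Aut(\tau)$.

Under $\mathsf P$, average over the branches attached to the root by $A$-edges and $B$-edges. This leaves integrals for the Poisson process of common branches, whose intensity is $\lambda\rho\,\mathsf P$. The isometry and induction give
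\[
\E_{\mathsf P}[\varphi_\tau(t)\varphi_\sigma(t')]=\mathbf 1_{\{\tau=\sigma\}}(\lambda\rho)^{|\tau|}\Aut(\tau)\,.
\]
So the operator $f\mapsto\E_{\mathsf P}[f(t')\mid t]$ is diagonal, with eigenvalues $\rho^{|\tau|}$. It is Hilbert--Schmidt, because $\sum_\tau\rho^{2|\tau|}=T(\rho^2)/\rho^2$. Its kernel is the density $L$.
\end{proof}

For martingale differences $d_i$ and $1<p\le2$, we use
\begin{equation}\label{eq-mart}
\Big\|\sum_id_i\Big\|_p^p\le2\sum_i\|d_i\|_p^p\,,\qquad\sum_i\|d_i\|_p^2\le C_p\Big\|\sum_id_i\Big\|_p^2\,.
\end{equation}
The first inequality is due to von Bahr and Esseen \cite{vBE65}. The second follows from Burkholder's square function inequality \cite{Bur66} and the reverse Minkowski inequality in $L^{p/2}$.

Let $\chi_e$ be independent, identically distributed and centered. Grouping monomials by their largest index and applying the first inequality gives, by induction on $x$,
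\begin{equation}\label{eq-multi}
\E\Big|\sum_{|E'|=x}c_{E'}\prod_{e\in E'}\chi_e\Big|^p\le\big(2\,\E|\chi_e|^p\big)^x\sum_{E'}|c_{E'}|^p.
\end{equation}

\section{Supplementary proofs}\label{app-block}

In the next two lemmas only the side $\mathbf A$ is modified. We regard a pinned polynomial as $\sum_Hc_HX_H(\mathbf A)$, with random coefficients independent of $\mathbf A$. The index in $\|\cdot\|_{[N]}$ refers to this side only. The range of $N$ and the number of pins are as in Proposition~\ref{prop-block}, up to boundedly many further pins.

\subsection{The influence of one vertex}

\begin{lemma}\label{lem-infl}
\begin{enumerate}
\item[(1)] Let $F^{(w)}$ be $F$ with an isolated pin added at $w$. Then $\|F-F^{(w)}\|_{[N]}\le C\Delta^{-1/2}\|F\|_{[N+\Delta]}$.
\item[(2)] Suppose that the pin $y$ is isolated in no shape of $F$. Let $F(w)$ be $F$ with $y$ placed at $w$, and with the other pins fixed. Then $\|N^{-1}\sum_wF(w)\|_{[N]}\le o(1)\|F\|_{[N+\Delta]}$.
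\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $F_i$ be $F$ evaluated on $[i]$. For $i\ge N$ this is a martingale. For $i>N$, symmetry between the vertices $i$ and $w$ and monotonicity of the norm give
\[
\|F_i-F_{i-1}\|_p=\|F-F^{(w)}\|_{[i]}\ge\|F-F^{(w)}\|_{[N]}\,.
\]
Apply the second inequality in \eqref{eq-mart} to the increments with $N<i\le N+\Delta$.

(2) Take a set $W$ of $k$ available vertices. For $w\in W$, add isolated pins to $F(w)$ at $W\setminus\{w\}$. By (1), this changes $F(w)$ by at most $Ck\Delta^{-1/2}\|F\|_{[N+\Delta]}$ in norm. Given the coefficients and the edges disjoint from $W$, the $k$ modified variables are independent and centered. By \eqref{eq-mart},
\[
\Big\|\frac1k\sum_{w\in W}F(w)\Big\|_{[N]}\le\big(2k^{1/p-1}+Ck\Delta^{-1/2}\big)\|F\|_{[N+\Delta]}\,.
\]
Take $k=\lceil\Delta^{1/4}\rceil$ and average over $W$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-block}}

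For $J=J(\tau_1,\dots,\tau_b)$ and $\mathbf t=(t_1,\dots,t_b)$, write $\varphi_J(\mathbf t)=\prod_i\varphi_{\tau_i}(t_i)$.

\begin{lemma}\label{lem-one-side}
Fix $b$ and a finite set $\mathcal J$ of such trees $J$. Let $(G_J)_{J\in\mathcal J}$ have the same pins, satisfy \eqref{eq-pin}, and have $\|G_J\|_{[N+\Delta]}\le1$. Then, uniformly in $(G_J)$,
\[
\Big\|\sum_JJ\diamond G_J\Big\|_{[N]}^p\le2\lambda^{b-1}\,\E_{\mathbf t}\Big\|\sum_J\varphi_J(\mathbf t)G_J\Big\|_{[N]}^p+o(1)\,,
\]
where $t_1,\dots,t_b$ are independent Poisson$(\lambda)$ Galton--Watson trees.
\end{lemma}

\begin{proof}
Consider any sequence of instances with $n\to\infty$. After passing to a subsequence, the seminorms $c\mapsto\|\sum_Jc_JG_J\|_{[N]}$ on $\mathbb R^{\mathcal J}$ converge to a seminorm $|c|_*$. By dominated convergence, the right side tends to $2\lambda^{b-1}\E|(\varphi_J(\mathbf t))_J|_*^p$.

A \emph{term} is some $G_J$ with a fixed forest of color $0$ glued to it. One vertex of the forest is identified with $z$. The roots of the forest, which may be isolated, are pins, and we call them \emph{open}. Its other vertices are unpinned. Further isolated pins are allowed. By repeated use of Lemma~\ref{lem-star}, every term has bounded norm $\|\cdot\|_{[N+\Delta]}$. An \emph{expression} is a fixed linear combination of terms with the same pins. The sum in the lemma is an expression with one open pin.

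Let $F$ be an expression, and let $s$ be an open pin. Condition on the unpinned neighbors $w_1,\dots,w_k$ of $s$ in $A^0$. A term in which $s$ has $j$ children equals
\begin{equation}\label{eq-expose}
\sum_y\prod_{i\le j}(A^0_{s,y_i}-q)\,G'(y)=\sum_{I\subset[j]}\ \sum_{(y_i)_{i\in I}\in\{w_1,\dots,w_k\}^I}(-q)^{j-|I|}\sum_{(y_i)_{i\notin I}}G'(y)\,,
\end{equation}
where the $y_i$ are distinct. Here $G'$ is the term with these $j$ edges removed and the children pinned. It is independent of the conditioning. In particular, the conditional norm of \eqref{eq-expose} is $O((1+k)^j)$.

Fix $k$, and consider the summand indexed by $I$.
\begin{itemize}
\item Suppose that some $y_i$ with $i\notin I$ has children or is $z$. Then $y_i$ is not isolated in $G'$, so the summand has norm $o(1)$ by Lemma~\ref{lem-infl}(2).
\item Otherwise the $y_i$ with $i\notin I$ are isolated pins. By Lemma~\ref{lem-infl}(1) they can be removed with error $o(1)$, and each leaves a factor $-\lambda+o(1)$.
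\end{itemize}
By Lemma~\ref{lem-infl}(1) again, we can make all of $w_1,\dots,w_k$ pins with error $o(1)$. So, conditionally, $F$ is within $o(1)$ of an expression $F_k$ in which $s$ has no children and the $w_i$ are open. The number $k$ converges in law to Poisson$(\lambda)$ and has bounded moments of all orders. Hence
\[
\limsup\|F\|_{[N]}^p\le\sum_k\frac{e^{-\lambda}\lambda^k}{k!}\limsup\|F_k\|_{[N]}^p\,.
\]

Apply this inequality to all open pins, level by level. Each level reduces the height of the forests by one. After boundedly many levels we obtain
\[
\limsup\Big\|\sum_JJ\diamond G_J\Big\|_{[N]}^p\le\E_t\limsup\|F_t\|_{[N]}^p\,,
\]
where $t$ is a Galton--Watson tree of bounded depth, all of whose vertices are pins of $F_t$. The substitution made in \eqref{eq-expose} is the recursion \eqref{eq-phi}, except that the child leading to $z$ must belong to $I$. Therefore
\[
F_t=\sum_{w\in t\text{ at depth }b-1}\ \sum_J\varphi_J(\mathbf t(w))\,G_J(w)\,.
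\]
Here $\mathbf t(w)$ lists the $b$ trees hanging on the path from the root to $w$. In $G_J(w)$ the pin $z$ is placed at $w$, and the other vertices of $t$ are isolated pins.

If $b=1$, there is only one $w$. If $b\ge2$, condition on the coefficients and on all edges disjoint from level $b-1$ of $t$. The summands for different $w$ are then independent, and they are centered by \eqref{eq-pin}. In both cases \eqref{eq-mart} gives
\[
\limsup\|F_t\|_{[N]}^p\le2\sum_w\big|(\varphi_J(\mathbf t(w)))_J\big|_*^p\,.
\]
By the Mecke formula, the expectation of the right side is $2\lambda^{b-1}\E|(\varphi_J(\mathbf t))_J|_*^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-block}]
Normalize so that $\|G\|_{[N+\Delta]}\le1$, with both sides evaluated on $[N+\Delta]$. Suppose first that $\mathcal T$ is finite. By Lemma~\ref{lem-star}, the polynomials $J\diamond_{\mathbf B}G$ have bounded norms. Apply Lemma~\ref{lem-one-side} on the side $\mathbf A$. Then apply it on the side $\mathbf B$ for each value of $\mathbf t$, and use dominated convergence. We obtain
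\begin{align*}
\|\mathsf B_{b,\mathcal T}\,G\|_{[N]}^p&\le4\lambda^{2(b-1)}\,\E_{\mathbf t,\mathbf t'}\Big|\sum_{\tau_1,\dots,\tau_b\in\mathcal T}\frac{(\rho'/\lambda)^{|J|}}{\prod_i\Aut(\tau_i)}\varphi_J(\mathbf t)\varphi_J(\mathbf t')\Big|^p+o(1)\\
&=4\big(\lambda^{2-p}\rho'^{\,p}\big)^{b-1}\|\widetilde L_{\mathcal T}\|_p^{pb}+o(1)\,.
\end{align*}

For infinite $\mathcal T$, it suffices to show that the bounds of Lemma~\ref{lem-star} are summable over the decorations. Indeed, we can then replace $\mathcal T$ by a finite subfamily, with an arbitrarily small change in both the operator and $\|\widetilde L_{\mathcal T}\|_p$.

Up to a constant depending on $b$, Lemma~\ref{lem-star} applied on both sides bounds each summand by the product over its $b$ decorations $\tau$ of
\[
\frac1{\Aut(\tau)}\prod_{y\in\tau}C^{j_y}(j_y!)^{2-2/p},
\]
where $j_y$ is the number of children of $y$ in $\tau$. Let $s_d$ be the sum of this quantity over the trees of height at most $d$. Then $s_0=1$ and
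\[
s_d=\sum_{j\ge0}(Cs_{d-1})^j(j!)^{1-2/p}.
\]
This is finite for every $d$, because $p<2$.
\end{proof}

\end{document}
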